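\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ramp}{\operatorname{ramp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Multidimensional Scaling: Gradient Descent and Random Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kamada--Kawai objective for multidimensional scaling is NP-hard to minimize. In practice it is minimized by running a gradient method from several random layouts. Demaine, Hesterberg, Koehler, Lynch and Urschel gave an approximation scheme for graphs of bounded diameter, and asked whether gradient descent with enough random restarts has a similar guarantee. We show that the answer depends on whether the gradient is exact or sampled. In every dimension $r\ge2$ there are $n$-vertex graphs of bounded diameter on which exact gradient descent and stress majorization need $e^{\Omega(n)}$ Gaussian restarts to come within a fixed factor $1+\epsilon$ of the optimum. In contrast, stochastic gradient descent with random pivots is an approximation scheme in every fixed dimension. On every metric with distances in $[1,D]$ it reaches additive error $\epsilon n^2$ with $2^{2^{\poly(D/\epsilon)}}$ restarts, however large $n$ is.
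\end{abstract}

\maketitle

\section{Introduction}

Does the method that people use to draw a data set find a good drawing? In metric multidimensional scaling (MDS) \cite{kruskal} we are given a metric $d$ on $[n]$, for instance the shortest path metric of a graph, and we look for points $x_1,\dots,x_n\in\R^r$ with similar distances. The Kamada--Kawai formulation \cite{kk} asks for a layout that minimizes the \emph{stress}
\[
E(x)=\sum_{i<j}\Big(\frac{|x_i-x_j|}{d(i,j)}-1\Big)^2 .
\]
We write $\OPT$ for its minimum. Demaine, Hesterberg, Koehler, Lynch and Urschel \cite{dhklu} proved that computing $\OPT$ is NP-hard. They also gave a greedy combinatorial algorithm that reaches $\OPT+\epsilon n^2$ in time $n^2\,2^{\poly(D/\epsilon)}$ on graphs of diameter $D$.

Standard software instead runs a local method from a random layout, often several times. The paper \cite{dhklu} ends by asking whether this procedure has a comparable guarantee. It notes that a greedy method with no exhaustive search succeeds after doubly exponentially many restarts in $1/\epsilon$, and suggests that the same could hold for gradient descent.

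To describe the methods, put $b_{ij}=1/d(i,j)$ and $w_{ij}=b_{ij}^2$, with $b_{ii}=w_{ii}=0$. Let $u(v)=v/|v|$, with $u(0)=0$, and let $\E_p$ be the average over $p\in[n]$. Define
\[
F_{ip}(v)=b_{ip}u(v)-w_{ip}v,\qquad \bF(x)_i=\E_pF_{ip}(x_i-x_p),\qquad (\bL x)_i=\E_pw_{ip}(x_i-x_p),
\]
and $a_i=\E_pw_{ip}$. Thus $\bF=-\nabla E/(2n)$ wherever $E$ is differentiable. All three methods below start from independent points $x_i^0\sim N(0,\sigma^2I_r)$.
\begin{itemize}
\item \emph{Gradient descent} sets $x^{t+1}=x^t+\eta_t\bF(x^t)$.
\item \emph{Stress majorization}, or SMACOF \cite{deleeuw,gkn}, sets $x^{t+1}=x^t+\bL^\dagger\bF(x^t)$, where $\bL^\dagger$ is the pseudoinverse.
\item \emph{Stochastic gradient descent} (SGD) with batch size $k$ draws fresh independent uniform \emph{pivots} $p_1,\dots,p_k\in[n]$ at each step and sets, for all $i$,
\[
x_i^{t+1}=x_i^t+\frac\eta k\sum_{l=1}^kF_{ip_l}(x_i^t-x_{p_l}^t).
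\]
\end{itemize}
The expected SGD step is the gradient descent step.

\subsection{Our Results}
For exact gradients the answer to the question is no. Call a step size schedule \emph{admissible} for a family of graphs if it does not depend on $n$, has $\sum_t\eta_t=\infty$, and satisfies the usual descent condition $0<\eta_t\le1/\max_ia_i$. On any graph this condition allows all $\eta_t\in(0,1]$.

\begin{theorem}\label{thm:lower}
For every $r\ge2$ there are constants $\epsilon>0$ and $D$, and $n$-vertex graphs $G_n$ of diameter at most $D$, with the following property. Fix any $\sigma>0$, and run either stress majorization or gradient descent with any admissible schedule. With probability $1-e^{-\Omega(n)}$,
\[
E(x^t)>\OPT+\epsilon n^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\noindent So exponentially many restarts are needed, even if each run continues forever. The order of the exponent is best possible, since the initial layout is itself near-optimal with probability $e^{-O(n)}$. For sampled gradients the answer is yes, with a doubly exponential bound of the kind suggested in \cite{dhklu}.

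\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:informal}
Fix $r\ge1$. For all $\epsilon$ and $D$ there are an initial scale $\sigma$, a constant step size $\eta$ and a number of steps, all independent of $n$, such that the following holds for every metric with distances in $[1,D]$. If SGD with batch size one is restarted $2^{2^{\poly(D/\epsilon)}}$ times, then with probability at least $2/3$ the best layout seen has stress at most $\OPT+\epsilon n^2$.
\end{theorem}

\noindent By \cite[Lemma 4]{dhklu}, a graph of diameter $D$ with $n\ge2(10D)^r$ has $\OPT\ge n^2/(81(10D)^r)$. Restarted SGD is therefore a polynomial-time approximation scheme on such graphs, for each fixed $D$. The two theorems also give an exponential separation. On $G_n$, with the same initialization and the same step size, SGD succeeds with probability bounded away from zero and gradient descent succeeds with probability $e^{-\Omega(n)}$.

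The reason for the difference is that an exact gradient averages over all vertices, so for any fixed number of steps almost all restarts look alike on a large scale. We construct a graph on which this common trajectory ends behind an energy barrier. A pivot, on the other hand, moves all vertices at once, and its randomness does not average out. We prove that a bounded number of suitably placed pivots can steer the whole layout to a near-optimal one, for every input metric.

\subsection{Related Work}
\subsubsection*{Algorithms for MDS}
Bakshi, Cohen-Addad, Hopkins, Jayaram and Lattanzi \cite{bchjl} improved the dependence on $D$ in \cite{dhklu}, with a weaker approximation guarantee. Anderson, Bakshi and Hopkins \cite{abh} gave an additive approximation scheme for unweighted stress. Both papers round convex hierarchies, and \cite{bchjl} notes the absence of guarantees for local search. Theorem~\ref{thm:informal} does not improve on these running times. As far as we know, it is the first approximation guarantee for a gradient method on worst-case instances of stress minimization.

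Convergence of majorization to stationary points was studied by de Leeuw \cite{deleeuw}. Criscitiello \cite{cris} and Yan and Zhao \cite{yz} showed that the quartic squared-stress has no spurious local minima when the data are exactly Euclidean and extra dimensions are allowed. Gim and Lee \cite{gl} study random restarts empirically. Experiments in \cite{zpg,bbp,hkm} find that stochastic gradients are competitive with majorization and often better. Those experiments update one pair at a time, a variant that our theorems do not cover. The update that fixes a pivot and moves all other points goes back to curvilinear component analysis \cite{cca} and is used in the Force Scheme \cite{tmn}.

\subsubsection*{Other related work}
Small batches are known to be more powerful than large ones in learning theory \cite{as,akmss}. There the network is designed so that SGD emulates an algorithm, whereas our objective is fixed. Passing from controllability to positive probability is the idea of the Stroock--Varadhan support theorem \cite{sv}. Our programs resemble approximation results for narrow residual networks and neural ODEs \cite{lj,rz}, and the perturbation in Lemma~\ref{lem:threshold} is in the spirit of Harsanyi's purification \cite{harsanyi}. The lower bound uses propagation of chaos \cite{sznitman}. Its barrier comes from a cubic term, as in the Landau theory of first-order phase transitions \cite{dgp}.

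\subsection{Notation}
The dimension $r$ is fixed. Implied constants and the degrees of polynomials may depend on it. We assume $n\ge2$ and $0<\epsilon\le1/2$, and put $Q=D/\epsilon$. The $l$th coordinate of a vector $v$ is $v(l)$, and $e_l$ is the $l$th basis vector. We write $b_i=\E_pb_{ip}\in[1/(2D),1]$, $\cE=E/n^2$ and $\opt=\OPT/n^2\le1/2$. Layouts carry the inner product $\langle x,y\rangle=\E_i\,x_i\cdot y_i$, with norm $\|x\|$.

We use three elementary inequalities:
\begin{gather}
\big|\sqrt{\cE(x)}-\sqrt{\cE(y)}\big|\le\|x-y\|,\label{eq:lip}\\
\frac1{n^2}\sum_{i<j:\ d(i,j)\le d_0}|x_i-x_j|^2\le d_0^2\,(2\cE(x)+1),\label{eq:moment}\\
\cE(x+v)\le\cE(x)-2\langle\bF(x),v\rangle+\langle v,\bL v\rangle.\label{eq:major}
\end{gather}
The first is the triangle inequality together with $d(i,j)\ge1$. The second follows from $t^2\le2(t-1)^2+2$, and the third from $|y+z|\ge|y|+u(y)\cdot z$.

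\section{Structural Results}\label{sec:struct}

In this section we give one result for each theorem. The first describes a near-optimal layout of an arbitrary metric. The second exhibits an energy barrier in a continuous model.

\subsection{Near-optimal layouts given by thresholds}
Vertices with the same distances to all others, as in a clique, may have to be placed far apart. A rule for placing them must therefore use randomness. One Gaussian coordinate per vertex is enough.

\begin{lemma}\label{lem:threshold}
For every metric with distances in $[1,D]$ there are $m\le\poly(Q)$ points $v_1,\dots,v_m\in\R^r$, with $|v_j|\le\poly(Q)$ and $v_{j+1}(1)-v_j(1)\ge1/\poly(Q)$, and thresholds $T_1(i)\le\dots\le T_{m-1}(i)$, such that the following holds. Let $g_i\sim N(0,I_r)$ be independent, and put
\[
J(i,\omega)=1+\#\{j:\omega>T_j(i)\},\qquad z_i=b_i\,v_{J(i,\,g_i(r)/b_i)} .
\]
Then $\E\,\cE(z)\le\opt+\epsilon$. Moreover, for some $\vartheta\ge1/\poly(Q)$,
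\begin{equation}\label{eq:T}
T_j(i)=\min_{j'>j}\ \max_{l\le j}\ \frac{U_i(b_iv_{j'})-U_i(b_iv_l)}{\vartheta\,(j'-l)},
\end{equation}
where $U_i(y)=\E_p\big[w_{ip}\,\E|y-z_p|^2-2b_{ip}\,\E|y-z_p|\big]$.
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, a centered optimal layout has $\|x\|^2\le2D^2$. As in \cite{bchjl}, we project it onto a ball, here of radius $R_0=3D/\sqrt\epsilon$. This moves at most $2\epsilon n/9$ vertices. No distance increases, so each affected term of $E$ increases by at most one.

Take a grid of spacing $c\epsilon$ covering the ball of radius $2DR_0$, where $c$ is a small constant. Perturb the first coordinates of its $m$ points by distinct multiples of $c\epsilon/(2m)$, each at most $c\epsilon/2$, and sort the points by first coordinate. These are the $v_j$. Rounding each $x_i/b_i$ to the nearest $v_j$ and using \eqref{eq:lip} gives a layout of the form $(b_iv_{j(i)})_i$ with $\cE\le\opt+\epsilon/2$.

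Let $\omega_i=g_i(r)/b_i$ and $\vartheta=\epsilon/(8Dm)$. Over all nondecreasing functions $J_i:\R\to[m]$, with $z_i=b_iv_{J_i(\omega_i)}$, minimize
\[
\E\,\cE(z)-\vartheta\,\E_i\,\E[\omega_iJ_i(\omega_i)] .
\]
A minimizer exists because this is a continuous function of the jump points, which lie in $[-\infty,\infty]$. The second term has absolute value at most $\epsilon/4$, so the minimizer has $\E\,\cE(z)\le\opt+\epsilon$.

With the other functions fixed, the objective depends on $J_i$ through
$\frac1n\E[U_i(b_iv_{J_i(\omega_i)})-\vartheta\omega_iJ_i(\omega_i)]$.
The function $U_i$ does not depend on $J_i$, because $b_{ii}=0$. The minimizer of $j\mapsto U_i(b_iv_j)-\vartheta\omega j$ is unique for almost every $\omega$ and is nondecreasing in $\omega$. Hence it equals $J_i(\omega)$ almost everywhere. It exceeds $j$ exactly when some $j'>j$ beats every $l\le j$, which gives \eqref{eq:T}.
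\end{proof}

\subsection{A barrier on the sphere}\label{sec:shell}
Let $r\ge2$. For a signed measure $\nu$ of total mass zero and finite first moment, put
\[
\|\nu\|_*^2=-\iint|x-y|\,d\nu(x)\,d\nu(y).
\]
This \emph{energy distance} is nonnegative and vanishes only if $\nu=0$ \cite{sr}. Write $d\theta$ for the uniform probability measure on the unit sphere. Let $\bar t$ be the mean distance between two independent uniform points of the sphere. That distance $t$ satisfies $t\ge t^2/2$ and $\E t^2=2$, so $1\le\bar t\le\sqrt2$. Define
\[
d_r=\frac{2r-1}{r\,\bar t}\in(1,2),\qquad W(t)=t^2-2d_rt,\qquad W_0=\E\,W(t)=\frac2r-2 .
\]

Fix $1<d'<d_r<d''<2$, and consider the triangle with vertices $(x^{-2},x^{-1})$ for $x\in\{d',d_r,d''\}$. Its interior contains $(c,cd_r)$ for some $c$ slightly below $d_r^{-2}$. Fix such a $c$. Then fix $q\in(0,1/2)$ so small that, with $q_\pm=1\pm q$, the interior also contains $q_Aq_B\,(c,cd_r)$ for all $A,B\in\{+,-\}$. For parameters $\tau,\delta>0$ put
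\[
\kappa=\frac\tau2+\frac{c^2}{4r},\qquad h_\pm=\frac{cq_\pm}{2r},\qquad\lambda_\pm=1+\delta h_\pm .
\]
For probability measures $\pi_+,\pi_-$ on $\R^r$ with finite second moments, let $\pi=(\pi_++\pi_-)/2$ and $\nu=(\pi_+-\pi_-)/2$, and define
\begin{align*}
\cG_\delta(\pi_+,\pi_-)={}&\sum_\pm\frac1{q_\pm}\Big[\frac1{\delta^2}\int\Big(\frac{|x|}{\lambda_\pm}-1\Big)^2d\pi_\pm-h_\pm^2\Big]
+\frac c\delta\Big[\iint W(|x-y|)\,d\pi\,d\pi-W_0\Big]\\
&-\kappa\Big[\iint|x-y|^2\,d\pi\,d\pi-2\Big]+\tau\|\nu\|_*^2 .
\end{align*}
Up to an affine change, this will be the stress of two light families of vertices held near the unit sphere by a heavy family at the origin.

\begin{lemma}[Proved in Appendix~\ref{app:shell}]\label{lem:shell}
There are $\tau,\Delta,\zeta>0$ with $\tau\Delta^2\ge4\zeta$ such that the following hold as $\delta\to0$.
\begin{enumerate}[(a)]
\item If $\|\nu\|_*\le\Delta$, then $\cG_\delta\ge\tau\|\nu\|_*^2-o(1)$, uniformly in $\pi_\pm$.
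\item Some $\pi_\pm$ supported in the ball of radius $2$ have $\cG_\delta\le-4\zeta+o(1)$.
\item If $\pi_\pm$ are rotation invariant and supported on radii $1+o(\delta)$, then $\cG_\delta=o(1)$ and $\|\nu\|_*=o(1)$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds for Exact Gradients}\label{sec:lower}

In this section we construct the graphs $G_n$ and prove Theorem~\ref{thm:lower}. The constants $c,q,\tau,\Delta,\zeta$ are those of Section~\ref{sec:shell}. We choose $\delta$ small, then an integer $\Lambda$ large, then an integer $\ell$ large, and finally let $n\to\infty$. Lengths are measured in units of $\ell^{\Lambda+1}$ edges. This only rescales $\sigma$, the step sizes and the constant in \eqref{eq:lip}.

There are $\Lambda$ \emph{hub types} and two \emph{shell types}. Each type $A$ has a mass $\mu_A$ and a length $\lambda_A$:
\[
\mu_j=\frac1\Lambda,\quad\lambda_j=\ell^{\,j-\Lambda-1}\quad(j\in[\Lambda]),\qquad\qquad\mu_\pm=\frac\delta{2q_\pm},\quad\lambda_\pm=1+\delta h_\pm .
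\]
Put $n_H=n/\sum_A\mu_A>n/2$. The graph has one central vertex and $N=\lfloor n^{1/3}\rfloor$ \emph{terminals} of each type. There are $\mu_An_H-o(n)$ pendant \emph{leaves} of type $A$, divided equally among the terminals of that type. Each terminal is joined to the center by a path, chosen so that its leaves are at distance $\lambda_A$ from the center.

Any two shell terminals, of types $A$ and $B$, are also joined by a path, chosen so that their leaves are at a random distance $x\in\{d',d_r,d''\}$. These distances are independent, and their law satisfies
\begin{equation}\label{eq:ab}
\E\,x^{-2}=q_Aq_B(c-\delta\kappa),\qquad\E\,x^{-1}=q_Aq_B\big(cd_r+AB\,\delta\tau/2\big),
\end{equation}
where $AB=\pm1$ is the product of the signs. Such a law exists for small $\delta$, by the choice of $c$ and $q$. All path lengths are rounded to whole numbers of edges. We attach $o(n)$ further vertices to the center to make the total exactly $n$.

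All vertices other than the typed leaves are called \emph{auxiliary}, and there are $o(n)$ of them. The diameter is bounded independently of $n$. Since $d',\lambda_\pm>1$ and $d''<2$, there are no shortcuts. Up to rounding, two leaves on different terminals are at distance $x$ if both are shell leaves, and at distance $\lambda_A+\lambda_B$ otherwise.

Let $\alpha_{AB}$ and $\beta_{AB}$ be the expected values of $w_{ij}$ and $b_{ij}$ for such leaves of types $A$ and $B$. A symmetric $2N\times2N$ matrix with independent, bounded, centered entries has operator norm $o(N)$ with high probability. Using Hoeffding's inequality for the row sums, we may therefore fix the random choices so that the following holds.
\begin{enumerate}[(P)]
\item The matrices $(w_{ij}-\alpha_{AB})$ and $(b_{ij}-\beta_{AB})$, indexed by leaves, have operator norm $o(n)$. The sum of any row over any type is $o(n)$, uniformly.
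\end{enumerate}

Given a layout $x$, let $\pi_\pm$ be the empirical distributions of the two types of shell leaves, relative to the centroid of the hub leaves. Let $\nu(x)=(\pi_+-\pi_-)/2$.

\begin{lemma}\label{lem:stress}
There is a constant $C_\delta=O(\delta^2)$ such that, uniformly over layouts with $\cE(x)=O(1)$, the hub--shell and shell--shell pairs of leaves contribute
\[
n_H^2\Big(C_\delta+\frac{\delta^3}2\,\cG_\delta(\pi_+,\pi_-)+O(1/\ell)+o_n(1)\Big)
\]
to $E(x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, the hub leaves have variance $O(\ell^{-2})$, and $\pi_\pm$ have second moments $O(1)$. After division by $n_H^2$, the hub--shell pairs therefore contribute $\sum_\pm\mu_\pm\int(|x|/\lambda_\pm-1)^2d\pi_\pm$, up to the stated errors.

If a symmetric matrix $M$ has operator norm and row sums $o(n)$, then for vectors $\phi_i$ in any Hilbert space,
\[
\sum_{i,j}M_{ij}|\phi_i-\phi_j|^2=o(n)\sum_i|\phi_i|^2 .
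\]
We apply this with $\phi_i=x_i$, and with Schoenberg's embedding \cite{schoenberg}, for which $|\phi_i-\phi_j|^2=|x_i-x_j|$ and $|\phi_i|^2=|x_i|$. By (P), we may thus replace $w_{ij}$ and $b_{ij}$ by the values \eqref{eq:ab} in the shell--shell terms. These terms then contribute a constant of order $\delta^2$, plus
\[
\frac{\delta^2}2\Big[c\iint W(|x-y|)\,d\pi\,d\pi-\delta\kappa\iint|x-y|^2d\pi\,d\pi+\delta\tau\|\nu\|_*^2\Big].
\]
Adding the two contributions gives the claim.
\end{proof}

The next lemma says that both exact methods bring the layout close to a rotation invariant one with known radii.

\begin{lemma}[Proved in Appendix~\ref{app:dynamics}]\label{lem:dynamics}
If $\ell$ is large in terms of $\delta$ and $\Lambda$, there are intervals $I_A$, independent of $\sigma$ and of the method, with the following properties. The points of $I_j$ are at most $3\lambda_j$ and equal $\lambda_j(1+O(1/j))$. The points of $I_\pm$ equal $1+o(\delta)$. For each method in Theorem~\ref{thm:lower} and each $\rho>0$, there are a time $t$ and a random layout $y$ such that
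\[
\Pr\big(\|x^t-y\|>\rho\big)\le e^{-\Omega(n)} .
\]
In $y$, the auxiliary vertices are at the origin and the leaves are independent. The leaves of type $A$ have a common rotation invariant law with radii in $I_A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that the hub leaves have radii in the intervals $I_j$. Pairs of the same type form a fraction $1/\Lambda$ of the hub pairs, and they cost $O(1)$ each if their terminals differ. A pair of types $j'<j$ costs $O(j^{-2}+\ell^{-2})$. The $o(n^2)$ pairs that share a terminal or include an auxiliary vertex cost $o(n^2)$ in total in any bounded layout. So the pairs not counted in Lemma~\ref{lem:stress} cost $O(n^2/\Lambda)$.

Put $\widehat\cG(x)=2\delta^{-3}(E(x)/n_H^2-C_\delta)$. We claim that $\delta,\Lambda,\ell$ can be chosen so that the following hold for large $n$.
\begin{enumerate}[(i)]
\item If $\cE(x)\le1$ and $\|\nu(x)\|_*\le\Delta$, then $\widehat\cG(x)\ge\tau\|\nu(x)\|_*^2-\zeta$.
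\item Some layout has $\widehat\cG\le-3\zeta$.
\item With probability $1-e^{-\Omega(n)}$, some iterate has $\widehat\cG(x^t)\le\zeta$ and $\|\nu(x^t)\|_*<\Delta$.
\end{enumerate}
Claim (i) follows from Lemmas~\ref{lem:stress} and \ref{lem:shell}(a), since the omitted terms are nonnegative. For (ii), place the hub leaves at radii in $I_j$ and the auxiliary vertices at the origin, and sample the shell leaves from the measures in Lemma~\ref{lem:shell}(b). For (iii), take $y$ from Lemma~\ref{lem:dynamics}. Its hub centroid has norm $O(1/\ell)$. By the bounded differences inequality, the empirical values of $\cG_\delta$ and $\|\nu\|_*^2$, computed about the origin, are within any fixed tolerance of the values for the underlying laws with probability $1-e^{-\Omega(n)}$. Lemmas~\ref{lem:shell}(c) and \ref{lem:stress} then give $\widehat\cG(y)\le\zeta/2$ and $\|\nu(y)\|_*\le\Delta/2$. Both $\sqrt\cE$ and $\|\nu\|_*^2$ are Lipschitz in $\|\cdot\|$, so (iii) follows on taking $\rho$ small.

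Now join consecutive iterates by line segments. By \eqref{eq:major}, the stress on each segment is at most the stress at its start. For gradient descent this uses $\bL\preceq2\max_ia_i$. For majorization it holds because the step minimizes the convex right side of \eqref{eq:major}.

On the event (iii), the path after time $t$ therefore has $\widehat\cG\le\zeta$, and in particular $\cE\le1$. By (i), any point of this path with $\|\nu\|_*=\Delta$ would have $\widehat\cG\ge3\zeta$. So the path stays in $\{\|\nu\|_*<\Delta\}$, where $\widehat\cG\ge-\zeta$. Earlier iterates have at least the stress of $x^t$. Comparing with (ii), every iterate has stress at least $\OPT+\zeta\delta^3n_H^2$. This proves the theorem with $\epsilon=\zeta\delta^3/4$.
\end{proof}

\section{Approximation by Stochastic Gradient Descent}\label{sec:upper}

In this section we prove Theorem~\ref{thm:informal}, for any $r\ge1$. We first suppose that the pivots can be placed wherever we like, and use them to produce a near-optimal layout. We then show that the Gaussian initialization supplies such pivots with a probability that does not tend to zero with $n$.

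\subsection{Preliminaries: Programs}
A \emph{feature} of size at most $P$ is a real-valued or $\R^r$-valued function
\[
f(i)=f_0+\E_p\big[w_{ip}f'_p+b_{ip}f''_p\big],\qquad|f_0|,|f'_p|,|f''_p|\le P .
\]
Each vertex $i$ has a register $\xi\in\R^r$. A \emph{program} is a list of instructions, common to all vertices, of two kinds:
\[
\text{shift}(f):\ \xi\leftarrow\xi+f(i)/b_i,\qquad\qquad\text{push}(s):\ \xi\leftarrow\xi+s\,u(\xi)\quad(s\ge0).
\]
It has \emph{cost} $P$ if it has at most $P$ instructions, its features have size at most $P$, and its pushes have $s\le P$. In a \emph{$\rho$-run} of the program, an adversary may move $\xi$ by up to $\rho$ before and after each instruction, and may take $u(0)$ to be any vector of norm at most one.

\begin{lemma}[Proved in Appendix~\ref{app:program}]\label{lem:program}
In the setting of Lemma~\ref{lem:threshold}, for every $M\ge2$ there are $P\le\poly(MQ)$, a scale $S\in[1,P]$ and a program of cost $P$ with the following property. If $|\xi|\le M$ and $|\xi(r)-T_j(i)|\ge1/M$ for all $j$, then every $(1/P)$-run of vertex $i$ from $\xi$ ends within $S/M$ of $S\,v_{J(i,\xi(r))}$.
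\end{lemma}

\subsection{Steering Argument}
Let $u_h(v)=\E\,u(v+hU)$, where $U$ is uniform in the unit ball. Since $|u(v+e)-u(v)|\le2|e|/|v|$, we have $|u_h(v)-u(v)|\le2h/|v|$. From now on $h=\sigma^2$.

A \emph{control} specifies, measurably in $t\in[0,\Theta]$, a point $m_p(t)$ and a nonnegative measure $\nu_p(t)$ of mass at most one for each vertex $p$. We require that $\Theta\le1/\sigma$, and that the points and measures lie in the ball of radius $1/\sigma$. Under the control, vertex $i$ moves by
\begin{equation}\label{eq:control}
\dot X_i=-a_iX_i+\E_p\Big[w_{ip}\,m_p+b_{ip}\int u_h(X_i-y)\,\nu_p(dy)\Big].
\end{equation}

\begin{lemma}\label{lem:steer}
If $\sigma\le Q^{-C}$ for a large enough $C=C(r)$, there is a control under which the independent starting points $X_i(0)=\sigma g_i$ satisfy $\E\,\cE(X(\Theta))\le\opt+4\epsilon$.
\end{lemma}

\begin{proof}
The control first writes a tiny copy of the layout $z$ of Lemma~\ref{lem:threshold}, and then inflates it. Put $R=1+\max_j|v_j|$ and $\gamma=\epsilon/R^2$. Call $g_i$ \emph{good} if $\xi=g_i/b_i$ satisfies the hypothesis of Lemma~\ref{lem:program}. The coordinate $\xi(r)$ has density at most one, so $g_i$ is bad with probability at most $4rD^2/M^2+2m/M$. Choose $M=\poly(Q)$ so that this bound is at most $c_0\epsilon^2\gamma^4$, for a small constant $c_0$. Take the corresponding $P$, $S$ and program. None of these choices depends on $\sigma$.

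\emph{Writing.} We regard $\xi=(X_i-o)/(\sigma b_i)$ as the register of vertex $i$, where the reference point $o$ starts at $0$. To execute shift$(f)$, use
\[
m_p=f'_p/P,\qquad\nu_p=(|f''_p|/P)\,\delta_{-u(f''_p)}
\]
for time $\sigma P$, and then replace $o$ by $o-\sigma f_0$. To execute push$(s)$, use $m_p=0$ and $\nu_p=\delta_o$ for time $\sigma s$. The whole program takes time at most $\sigma P^2$. Throughout, $|o|\le\sigma P^2$ and $|X_i|\le\sigma(|g_i|+2P^2)$.

Let $g_i$ be good. During a shift, the velocity \eqref{eq:control} is $(f(i)-f_0)/P+O(|X_i|+h)$. So the register changes by $f(i)/b_i$, with error $\sigma\poly(Q)$. During a push, in the time variable $t/\sigma$, the register has velocity $u_h(\sigma b_i\xi)+O(|X_i|)$. When $|\xi|\ge1/(2P)$, this is within $\sigma\poly(Q)$ of $u(\xi)$. If the push starts in that region, then $|\xi|$ grows at rate $1\pm\sigma\poly(Q)$ and its direction changes at rate $\sigma\poly(Q)$, so the push is executed with error $\sigma\poly(Q)$. Otherwise it ends with $|\xi|\le s+1/P$, an outcome that the adversary can produce by first moving $\xi$ to $0$. For large $C$, the register thus performs a $(1/P)$-run.

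Put $s_0=\sigma S\le1$, and restart the clock. Define $Z_i(0)=(X_i-o)/s_0$ if $g_i$ is good, and $Z_i(0)=z_i$ otherwise. Then $|Z_i(0)-z_i|\le1/M$. Hence $|Z_i(0)|\le R$, and $\E\,\cE(Z(0))\le\opt+2\epsilon$ by \eqref{eq:lip}.

\emph{Inflating.} Let $s(t)=s_0e^{\gamma t}$, and stop when $s=1$. This takes time at most $\gamma^{-1}\log(1/\sigma)$. Let the random variables $Z_i(t)$, each a function of $g_i$, solve
\[
\dot Z_i=-\gamma Z_i+\E_p\E'\big[b_{ip}\,u_{h/s}(Z_i-Z'_p)-w_{ip}(Z_i-Z'_p)\big],
\]
where $\E'$ averages over an independent copy $Z'$. This is a Lipschitz differential equation in $L^\infty$. Its right side is $-(\gamma+a_i)Z_i$ plus a vector of norm at most $a_i\sup|Z|+1$. So the bound $|Z_i|\le1/\gamma$ is preserved. We use the control
\[
m_p=o+s\,\E Z_p,\qquad\nu_p=s\cdot\mathrm{Law}(o+sZ_p).
\]
Substitution shows that $o+sZ_i$ solves \eqref{eq:control}. Hence $X_i=o+sZ_i$ whenever $g_i$ is good. The total duration and the radius of the control are at most $1/\sigma$ for large $C$.

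Let $\cE_\rho$ be obtained from $\cE$ by replacing each cross term $-2b_{ij}|v|$ by $-2b_{ij}\E|v+\rho U|$. Then $\cE_0=\cE$ and $|\partial_\rho\cE_\rho|\le1$. Consider
\[
H(t)=\E\big[\cE_{h/s}(Z)+\gamma\|Z\|^2\big]+h/s .
\]
The $Z_i$ are independent. So, conditionally on $g_i$, the gradient of $\cE_{h/s}(Z)+\gamma\|Z\|^2$ with respect to $Z_i$ has mean $-2\dot Z_i/n$. Since $h/s$ decreases, $\dot H\le-2\E\|\dot Z\|^2\le0$. At the final time, therefore,
\[
\E\,\cE(Z)\le H(0)\le\opt+2\epsilon+\gamma R^2+2\sigma=\opt+3\epsilon+2\sigma .
\]

It remains to account for bad seeds. During inflation, $|X_i-o|$ grows at rate at most $s(1+1/\gamma)$, and $\int s\,dt\le1/\gamma$. So at the final time $|X_i-o-Z_i|\le\sigma|g_i|+O(\gamma^{-2})$. It follows that $\E\|X-o-Z\|^2=O(\sigma^2+c_0\epsilon^2)$, and \eqref{eq:lip} completes the proof.
\end{proof}

\subsection{Discretization Argument}
Call a positive quantity \emph{tame} if it is at most $\exp(\sigma^{-O(1)})$, uniformly in $n$, $k$, $\eta$ and the metric.

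\begin{lemma}\label{lem:simulate}
In the setting of Lemma~\ref{lem:steer} there is a tame $K_0$ with the following property. Let $\eta\le1/K_0$, $T=\lceil\Theta/\eta\rceil$ and $n\ge K_0(kT)^2$. Then SGD satisfies $\cE(x^T)\le\opt+20\epsilon$ with probability at least $\frac12e^{-K_0kT}$.
\end{lemma}

\begin{proof}
\emph{Step 1: where the pivots should be.} Fix a small $\chi>0$. For each time and each $p$, define a random point $y$ as follows. With probability $1-\chi$ times the mass of $\nu_p$, draw a point from the normalization of $\nu_p$ and add $hU$. Otherwise take $y=c_p+\chi^{-2}U$, where $c_p$ is chosen so that $\E y=m_p$. Then $|c_p|\le2/(\sigma\chi)$.

Put $\omega_\rho(v)=\rho+\sup_{|e|\le\rho}|u(v+e)-u(v)|$. This bounds $|F_{ip}(v+e)-F_{ip}(v)|$ for $|e|\le\rho$. If the law of $y$ is a mixture of uniform laws on balls of radius at least $h'$, then
\begin{equation}\label{eq:modulus}
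\E\,\omega_\rho(x-y)\le(1+4/h')\rho\qquad\text{for all }x .
\end{equation}
For $r\ge2$ this follows from $\E|x-y|^{-1}\le2/h'$. For $r=1$ it follows from $\Pr(|x-y|\le\rho)\le\rho/h'$. We put $L=1+4/h$.

The same estimates show that $u_{h'}$ is $(4/h')$-Lipschitz, so $|u_{\chi^{-2}}(x-c_p)|\le4\chi^2|x-c_p|$. Consequently $\E_p\E_yF_{ip}(x-y)$ differs from the right side of \eqref{eq:control} at $x$ by $O(\chi(|x|+1/\sigma))$.

Extend the control by zero after time $\Theta$. For a step $t<T$, let $\Pi_t$ be the law of $(p,y)$, where $p$ is uniform and the time is uniform in $[t\eta,(t+1)\eta]$. Define
\[
V_{t,i}(x)=\E_{(p,y)\sim\Pi_t}F_{ip}(x-y),\qquad\Psi_{0,i}=\mathrm{id},\qquad\Psi_{t+1,i}=(\mathrm{id}+\eta V_{t,i})\circ\Psi_{t,i}.
\]
By \eqref{eq:modulus}, $V_{t,i}$ is $L$-Lipschitz. For $\eta L<1$, each $\Psi_{t,i}$ is therefore a homeomorphism of $\R^r$, with tame Lipschitz constant $e^{L(\Theta+1)}$.

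Let $\widehat X_i=\Psi_{T,i}(\sigma g_i)$. The Gronwall estimate for Euler's method bounds $|\widehat X_i-X_i(\Theta)|$ by $(\chi+\eta)(1+|g_i|)$ times a tame factor that does not depend on $\chi$. So we can fix $\chi$, with $1/\chi$ tame, such that
\begin{equation}\label{eq:euler}
\E\|\widehat X-X(\Theta)\|^2\le\sigma^2\qquad\text{whenever }\eta\le\chi .
\end{equation}
The points $y$ now have tame norm, and $x+\eta V_{t,i}(x)$ equals $(1-\eta a_i)x$ plus $\eta$ times a vector of tame norm. Iterating backwards gives a tame $B\ge\Theta+1$ that bounds all $|y|$ and all $|\Psi_{t,i}^{-1}(y)|$.

\emph{Step 2: a change of measure.} We define a law $\Pr^*$ on runs of SGD. Draw the $g_i$, and independently draw pairs $(p_{t,l},y_{t,l})\sim\Pi_t$ for $t<T$ and $l\le k$. Use the $p_{t,l}$ as the pivots. If they are all distinct, start the vertex $p=p_{t,l}$ at $\Psi_{t,p}^{-1}(y_{t,l})$, and start every other vertex $i$ at $\sigma g_i$. Outcomes with a repeated pivot will be discarded.

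The pivot sequence has its true law. Given a sequence of distinct pivots, the starting points are independent, and only $kT$ of them have a changed law. Each of these has a tame density supported in the ball of radius $B$. On that ball the Gaussian density is at least $(2\pi\sigma^2)^{-r/2}e^{-B^2/(2\sigma^2)}$. So there is a tame $K_1$ such that every event on which the pivots are distinct satisfies
\begin{equation}\label{eq:tilt}
\Pr(\cdot)\ge e^{-K_1kT}\,{\Pr}^*(\cdot).
\end{equation}

\emph{Step 3: the pivots arrive where they should.} A \emph{tracer} is a sequence $Y_s=\Psi_{s,i}(x)$, $0\le s\le t$. Each pivot $i=p_{t,l}$ has a tracer that begins at its starting point and ends at $Y_t=y_{t,l}$. Each $i$ with $\sigma|g_i|\le B$ has a tracer with $x=\sigma g_i$ and $t=T$. In both cases the tracer has tame norm, and $(i,x)$ is independent of the pairs $(p_{s,l},y_{s,l})$ with $s<t$.

Let $\rho_0=\sigma e^{-2L(\Theta+1)}$ and $\rho_s=\rho_0(1+2\eta L)^s$, so that $\rho_T\le\sigma$. Call a tracer \emph{typical} if, for all $t'\le t$,
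\begin{align*}
\Big|\frac\eta k\sum_{s<t'}\sum_l\big(F_{ip_{s,l}}(Y_s-y_{s,l})-V_{s,i}(Y_s)\big)\Big|&\le\frac{\rho_0}2,\\
\frac\eta k\sum_{s<t'}\sum_l\omega_{2\rho_s}(Y_s-y_{s,l})&\le\frac{\rho_0}2+\sum_{s<t'}2\eta L\rho_s .
\end{align*}
Given $(i,x)$, the summands are independent and have tame size. By Hoeffding's inequality and \eqref{eq:modulus}, a tracer fails to be typical with probability at most $p_0=(2r+1)T\exp(-k/(\eta K_2))$, for a tame $K_2$. For a large enough tame $K_0$, the condition $\eta\le1/K_0$ gives $kTp_0\le1/10$ and $B^2p_0\le\sigma^2$.

Let $\cA$ be the event that the pivots are distinct and all of their tracers are typical. Then $\Pr^*(\cA)\ge4/5$. We claim that, on $\cA$, every vertex $i$ that starts on a typical tracer satisfies $|x_i^s-Y_s|\le\rho_s$ for as long as the tracer lasts.

Suppose that this holds at all times $s<t'$. Then each pivot used at such a time $s$ is within $\rho_s$ of $y_{s,l}$. So the force that it exerts on $i$ differs from $F_{ip_{s,l}}(Y_s-y_{s,l})$ by at most $\omega_{2\rho_s}(Y_s-y_{s,l})$. Summing the updates and using typicality gives
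\[
|x_i^{t'}-Y_{t'}|\le\rho_0+\sum_{s<t'}2\eta L\rho_s=\rho_{t'} .
\]
This proves the claim by induction.

\emph{Step 4: the final stress.} An SGD step moves a vertex to a convex combination of its own position and those of the pivots, plus a vector of norm at most $\eta$. So $|x_i^T|\le\sigma|g_i|+2B$ on $\cA$, and the same bound holds for $\widehat X_i$. By Step 3, $|x_i^T-\widehat X_i|\le\sigma$ on $\cA$, unless $i$ is a pivot, or its tracer is not typical, or $\sigma|g_i|>B$. In the last case $|x_i^T-\widehat X_i|\le6\sigma|g_i|$. Hence
\[
\E^*\big[1_\cA\|x^T-\widehat X\|^2\big]=O\big(\sigma^2+B^2p_0+B^2kT/n\big)=O(\sigma^2).
\]
Together with \eqref{eq:euler}, \eqref{eq:lip} and Lemma~\ref{lem:steer}, this gives $\E^*[1_\cA(\cE(x^T)-\opt)]\le5\epsilon$. By Markov's inequality,
\[
{\Pr}^*\big(\cA\text{ and }\cE(x^T)\le\opt+20\epsilon\big)\ge\frac45-\frac14>\frac12 .
\]
The lemma now follows from \eqref{eq:tilt}.
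\end{proof}

\subsection{Approximation Guarantee}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:informal}]\label{thm:upper}
For every $r\ge1$ there is a constant $C$ such that the following holds. Let
\[
0<\sigma\le(\epsilon/D)^C,\qquad K=\exp(\sigma^{-C}),\qquad0<\eta\le1/K,\qquad k\ge1 .
\]
For every $n$ and every metric on $[n]$ with distances in $[1,D]$, SGD with initial scale $\sigma$, step size $\eta$ and batch size $k$ satisfies
\[
\Pr\Big(\min_{t\le K/\eta}E(x^t)\le\OPT+\epsilon n^2\Big)\ge\exp\big(-(Kk/\eta)^2\big).
\]
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:steer} and \ref{lem:simulate} with $\epsilon/20$ in place of $\epsilon$. Since $T\le2/(\sigma\eta)$, this proves the claim when $n\ge K_0(kT)^2$.

For smaller $n$ we use the initial layout. By the proof of Lemma~\ref{lem:threshold}, some layout with $\cE\le\opt+\epsilon/2$ lies in a ball of radius $\poly(Q)$. Each $x_i^0$ falls within $\epsilon/10$ of its position in that layout with probability at least $\exp(-\sigma^{-3})$. By \eqref{eq:lip}, $x^0$ is good enough with probability at least $\exp(-K_0(kT)^2\sigma^{-3})$. This exceeds the stated bound for large $C$.
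\end{proof}

Now take $\sigma=(\epsilon/D)^C$, $\eta=1/K$ and $k=1$. Then $\lceil2\exp(K^4)\rceil$ restarts of at most $K^2$ steps succeed with probability at least $1-e^{-2}$. This is Theorem~\ref{thm:informal}. Including the evaluation of the stress at every iterate, the procedure uses $n^2\,2^{2^{\poly(D/\epsilon)}}$ arithmetic operations.

\section{Conclusions}
Random restarts turn SGD with pivots into an approximation scheme for the Kamada--Kawai objective, while exact gradient descent and majorization can need exponentially many of them. Both results concern the worst case. The upper bound relies on rare initializations, and its constants do not explain why a handful of restarts is often enough in practice. The lower bound has a small gap $\epsilon$, and we have not treated it in dimension one.

Two questions remain. Does SGD succeed with $2^{\poly(D/\epsilon)}$ restarts, which would match the combinatorial algorithm of \cite{dhklu}? And does the pairwise method of \cite{zpg}, whose noise is not shared between vertices, behave like SGD with pivots or like exact gradient descent?

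\appendix

\section{Structural Results: A Proof of Lemma~\ref{lem:shell}}\label{app:shell}

\subsubsection*{The kernel on the sphere}
Let $\theta,\theta'$ be independent and uniform on the sphere, and let $t=|\theta-\theta'|$. Then $t^2/4$ has the law $\mathrm{Beta}(\frac{r-1}2,\frac{r-1}2)$, which gives $\E t^3=4r\bar t/(2r-1)$. Since $\theta\cdot\theta'=1-t^2/2$,
\[
\E\big[W(t)\,\theta\cdot\theta'\big]=-\frac2r+\frac{2d_r\bar t}{2r-1}=0 .
\]
By rotation invariance, the kernel $W(|\theta-\theta'|)$ thus annihilates linear functions.

Let $\widetilde\pi$ be a probability measure on the sphere with mean $\bm$, and write $\widetilde\pi=(1+r\,\theta\cdot\bm)\,d\theta+\pi'$. Then $\pi'$ has mass zero and mean zero, so
\begin{equation}\label{eq:sphere}
\iint W(t)\,d\widetilde\pi\,d\widetilde\pi=W_0+2d_r\|\pi'\|_*^2 .
\end{equation}
We also need the following fact. For signed measures on the sphere of mass zero and bounded total variation, convergence of $\|\cdot\|_*$ to zero implies weak convergence to zero. Indeed, such measures form a weakly compact set, on which $\|\cdot\|_*$ is continuous and vanishes only at zero.

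\subsubsection*{Expansion of $\cG_\delta$}
Write $x=(1+\delta\xi)\theta$ with $\theta$ on the sphere, choosing $\theta$ arbitrarily at $x=0$. Let $\widetilde\pi$ be the law of $\theta$ under $\pi$, and define $\bm$ and $\pi'$ as above. Consider any sequence with $\delta\to0$ and
\begin{equation}\label{eq:hyp}
\int\xi^2d\pi=O(1),\qquad\|\pi'\|_*\to0 .
\end{equation}
We claim that
\begin{equation}\label{eq:expand}
\begin{split}
\cG_\delta={}&\frac{2cd_r}\delta\|\pi'\|_*^2+\sum_\pm\frac1{q_\pm}\int\Big(\xi-\frac{cq_\pm}2\,\theta\cdot\bm\Big)^2d\pi_\pm\\
&+\tau\big(|\bm|^2+\|\nu\|_*^2\big)-\frac{c^2q}2\int(\theta\cdot\bm)^2d\nu+o(1).
\end{split}
\end{equation}

For two points $x,x'$ with $t=|\theta-\theta'|$, Taylor expansion of the norm gives
\[
|x-x'|=t+\frac{\delta(\xi+\xi')t}2+O\Big(\min\Big\{\delta(|\xi|+|\xi'|),\ \frac{\delta^2(\xi^2+\xi'^2)}t\Big\}\Big).
\]
Fix $t_0>0$. The error integrates to $O(\delta^2/t_0)$ on $\{t\ge t_0\}$. By Cauchy--Schwarz, it integrates to $O(\delta\Pr(t<t_0)^{1/2})$ on the complement. Every weak limit of $\widetilde\pi$ has a bounded density, so $\limsup\Pr(t<t_0)$ tends to zero with $t_0$. The integrated error is therefore $o(\delta)$. Also $|x-x'|^2=t^2+\delta(\xi+\xi')t^2+O(\delta^2(\xi^2+\xi'^2))$. Hence
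\[
\iint W(|x-x'|)\,d\pi\,d\pi=\iint W(t)\,d\widetilde\pi\,d\widetilde\pi+2\delta\int\xi\,\varphi(\theta)\,d\pi+o(\delta),
\]
where, uniformly in $\theta$,
\[
\varphi(\theta)=\frac12\int\big(W(t)+t^2\big)\,d\widetilde\pi(\theta')=\frac{W_0}2+1-\theta\cdot\bm+o(1)=\frac1r-\theta\cdot\bm+o(1).
\]

The first sum in $\cG_\delta$ equals $\sum_\pm q_\pm^{-1}\int(\xi^2-2h_\pm\xi)\,d\pi_\pm+o(1)$. Its linear part cancels the contribution of the term $1/r$ in $\varphi$, because $2h_\pm/q_\pm=c/r$. The term containing $\kappa$ equals $2\kappa|\bm|^2+o(1)$. Using \eqref{eq:sphere}, we obtain
\[
\cG_\delta=\frac{2cd_r}\delta\|\pi'\|_*^2+\sum_\pm\int\Big(\frac{\xi^2}{q_\pm}-c\,\xi\,\theta\cdot\bm\Big)d\pi_\pm+2\kappa|\bm|^2+\tau\|\nu\|_*^2+o(1).
\]
Completing the squares leaves the term $-\frac{c^2}4\sum_\pm q_\pm\int(\theta\cdot\bm)^2d\pi_\pm$. We have $q_+\pi_++q_-\pi_-=2\pi+2q\nu$ and $\int(\theta\cdot\bm)^2d\pi=|\bm|^2/r+o(1)$. Since $2\kappa-c^2/(2r)=\tau$, this proves \eqref{eq:expand}. Note also that, under \eqref{eq:hyp}, projecting $\nu$ to the sphere changes $\|\nu\|_*^2$ by $O(\delta)$.

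\subsubsection*{The three claims}
For (c), we have $\pi'=0$, $\bm=0$ and $\xi=o(1)$, and the projection of $\nu$ vanishes. So (c) follows from \eqref{eq:expand}.

For (b), let $\theta$ have density
\[
1+\tfrac12\theta(1)\pm\tfrac12\big(\theta(1)^2-1/r\big)\ge0
\]
under $\pi_\pm$. Then $\bm=e_1/(2r)$ and $\pi'=0$. Set $\xi=cq_\pm\,\theta\cdot\bm/2$. The first line of \eqref{eq:expand} vanishes, and
\[
\int(\theta\cdot\bm)^2d\nu=\frac{\operatorname{Var}(\theta(1)^2)}{8r^2}>0,
\]
where the variance is taken under $d\theta$ and is positive because $r\ge2$. Fix $\tau$ so small that $\cG_\delta$ has a negative limit. Then (b) holds for all small $\zeta$.

For (a), the fact about weak convergence lets us choose $\Delta>0$ so that
\[
\frac{c^2q}2\Big|\int(\theta\cdot e)^2d\widetilde\nu\Big|\le\tau
\]
for all unit vectors $e$, whenever $\widetilde\nu$ is half the difference of two probability measures on the sphere and $\|\widetilde\nu\|_*\le2\Delta$. Decrease $\zeta$ so that $4\zeta\le\tau\Delta^2$.

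It suffices to prove (a) along sequences on which $\cG_\delta$ is bounded above. Put $X^2=\int\xi^2d\pi$. Projecting $\pi$ to the sphere changes $\iint W$ and $\iint|x-y|^2$ by $O(\delta X+\delta^2X^2)$. So, by \eqref{eq:sphere},
\[
\cG_\delta\ge\Omega(X^2)-O(1+X+\delta X^2)+\frac{2cd_r}\delta\|\pi'\|_*^2 .
\]
This forces \eqref{eq:hyp}. In \eqref{eq:expand}, the last integral term is at most $\tau|\bm|^2$ in absolute value, by the choice of $\Delta$. Hence $\cG_\delta\ge\tau\|\nu\|_*^2-o(1)$. \qed

\section{Lower Bounds: A Proof of Lemma~\ref{lem:dynamics}}\label{app:dynamics}

\subsubsection*{The limiting iteration}
Put $\hat\mu_A=\mu_An_H/n$, $a_A=\sum_B\hat\mu_B\alpha_{AB}$ and $b_A=\sum_B\hat\mu_B\beta_{AB}$. Let $\eta_{t,A}=\eta_t$ for gradient descent, and $\eta_{t,A}=1/a_A$ for majorization. In both cases $\eta_{t,A}a_A\le1$ and $\sum_t\eta_{t,A}=\infty$. Starting from the Gaussian $Y_A^0$, define
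\begin{equation}\label{eq:mf}
Y_A^{t+1}=Y_A^t+\eta_{t,A}\sum_B\hat\mu_B\,\E'\big[\beta_{AB}\,u(Y_A^t-Y'_B)-\alpha_{AB}(Y_A^t-Y'_B)\big],
\end{equation}
where $\E'$ averages over an independent copy $Y'_B$ of $Y_B^t$. All these laws are rotation invariant, and the radius $s_t=|Y_A^t|$ obeys
\begin{equation}\label{eq:radial}
s_{t+1}=(1-\eta_{t,A}a_A)\,s_t+\eta_{t,A}\sum_B\hat\mu_B\beta_{AB}\,\E'\psi(s_t,|Y'_B|),
\end{equation}
where $\psi(s,s')=\int e_1\cdot u(se_1-s'\theta)\,d\theta$. For $s>0$ we have
\begin{equation}\label{eq:psi}
\frac s{s+16s'}\le\psi(s,s')\le1 .
\end{equation}
To see the lower bound, first note that $\psi\ge1-2s'/s$, which suffices for $s\ge4s'$. The derivative in $s$ of the integrand is $s'^2(1-\theta(1)^2)/|se_1-s'\theta|^3$, and its average is at least $s'^2/(2(s+s')^3)$. Integrating from $s=0$ gives $\psi\ge s/(4(s+s'))$, which suffices for $s\le4s'$. In particular, the radii stay positive almost surely, and the laws have no atoms.

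\subsubsection*{The limiting radii}
By \eqref{eq:radial} and \eqref{eq:psi}, $s_t\le\max(s_0,R_A)$ and $\limsup s_t\le R_A$, where $R_A=b_A/a_A$.

Call the hub types $j'<j$ \emph{inner} for the hub type $j$, and call all hub types inner for a shell type. Let $b_A^-$ be the part of the sum $b_A$ that comes from inner types, and let $R_A^-$ be the largest $R_B$ over inner types. Both are zero if there are no inner types. Fix $\chi>0$. For large $t$, all but a fraction $\chi$ of each inner type lies within radius $R_A^-+\chi$. Then
\[
s_{t+1}\ge(1-\eta_{t,A}a_A)\,s_t+\eta_{t,A}\,\frac{(1-\chi)\,b_A^-\,s_t}{s_t+16(R_A^-+\chi)} .
\]
Suppose that $s^*=(1-\chi)b_A^-/a_A-16(R_A^-+\chi)$ is positive. The right side is increasing in $s_t$ and fixes $s^*$. On each compact subinterval of $(0,s^*)$ it exceeds $s_t$ by $\Omega(\eta_{t,A})$. Hence $\liminf s_t\ge s^*$. Letting $\chi\to0$, all limit points of $s_t$ lie almost surely in
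\begin{equation}\label{eq:interval}
\big[\,b_A^-/a_A-16R_A^-,\ b_A/a_A\,\big].
\end{equation}

For the hub type $j$, as $\ell\to\infty$,
\[
\frac{\Lambda n}{n_H}\big(\lambda_j^2a_j,\ \lambda_jb_j,\ \lambda_jb_j^-\big)\to\big(j-\tfrac34,\ j-\tfrac12,\ j-1\big),\qquad R_j^-/\lambda_j\to0 .
\]
So the nonnegative part of \eqref{eq:interval} is an interval $I_j$ of the required form.

For a shell type and large $\ell$, \eqref{eq:interval} consists of numbers $1+O(\delta)$. We substitute this back into \eqref{eq:radial}. The function $\psi$ is continuous at $(1,1)$, and $d_r\psi(1,1)=d_r\bar t/2=1-1/(2r)$. For the hub terms, $\E'\psi=1-O(1/\ell)$ at large times. Using \eqref{eq:ab}, every limit point of $s_t$ equals
\[
\frac{\lambda_\pm^{-1}+\delta cq_\pm\big(1-\frac1{2r}\big)}{\lambda_\pm^{-2}+\delta cq_\pm}+o(\delta)=1+\delta\Big(h_\pm-\frac{cq_\pm}{2r}\Big)+o(\delta)=1+o(\delta).
\]
This defines $I_\pm$. None of these bounds depends on $\sigma$ or on the step sizes.

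\subsubsection*{Finite graphs}
For a leaf $i$ of type $A$, let $y_i^t$ follow \eqref{eq:mf} from $x_i^0$. For an auxiliary vertex put $y_i^t=0$. The $y_i^t$ are independent, centered and subgaussian. Say that a random quantity is \emph{negligible} if, for each fixed $\chi>0$, it is at most $\chi$ with probability $1-e^{-\Omega(n)}$. We show by induction that $\|x^t-y^t\|$ is negligible for each fixed $t$. Implied constants may now depend on everything except $n$.

At $t=0$ the claim is a Chernoff bound for the $o(n)$ auxiliary vertices. For the induction step, let $f_i$ be the sum over $B$ in \eqref{eq:mf}, evaluated at $y_i^t$, with $f_i=0$ for auxiliary vertices.

First, $\|\bF(y^t)-f\|$ is negligible. Indeed, condition on $y_i^t$ for a leaf $i$. By Hoeffding's inequality for subgaussian sums and the row sums in (P), we have $|\bF(y^t)_i-f_i|\le\chi(1+|y_i^t|)$ with probability $1-e^{-\Omega(n)}$. Take a union bound over the leaves. The $o(n)$ auxiliary entries are $O(1+\|y^t\|)$, and $\|y^t\|=O(1)$ with probability $1-e^{-\Omega(n)}$.

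Second, $\|\bF(x^t)-\bF(y^t)\|$ is negligible. For $\rho'\in(0,1)$, let $\chi'$ be the fraction of pairs with $|y_i^t-y_j^t|\le\rho'$. Then
\[
\|\bF(x^t)-\bF(y^t)\|^2=O\big(\chi'+\|x^t-y^t\|^2/\rho'^2\big),
\]
with a constant independent of $\rho'$. The laws of the leaves have no atoms. So, by the bounded differences inequality, a small $\rho'$ makes $\chi'$ smaller than any given constant with probability $1-e^{-\Omega(n)}$.

These two facts complete the induction for gradient descent. For majorization, $\bL(x^{t+1}-x^t)=\bF(x^t)$. Also $\|\bL(y^{t+1}-y^t)-f\|$ is negligible, because $a_i\to a_A$ uniformly and each $\E_pw_{ip}(y_p^{t+1}-y_p^t)$ is an average of independent centered subgaussian terms. The centroids of $x^{t+1}$ and $y^{t+1}$ have negligible norm. On centered layouts, the eigenvalues of $\bL$ are at least the inverse square of the diameter. So $\|x^{t+1}-y^{t+1}\|$ is negligible in this case too.

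Finally, obtain $y$ from $y^t$ by moving each leaf radially to the nearest radius in its interval $I_A$. By dominated convergence, the expected squared displacement tends to zero as $t\to\infty$. Fix $t$ so that it is below $\rho^2/8$ for every type. A Chernoff bound gives $\|y^t-y\|\le\rho/2$ with probability $1-e^{-\Omega(n)}$, and the lemma follows. \qed

\section{Programs: A Proof of Lemma~\ref{lem:program}}\label{app:program}

Call a map $\Gamma(i,\xi)$ \emph{programmable} if the following holds for every $M\ge2$. There are $P\le\poly(MQ)$, a scale $S\in[1,P]$ and a program of cost $P$ such that every $(1/P)$-run of any vertex $i$ from any $|\xi|\le M$ ends within $S/M$ of $S\,\Gamma(i,\xi)$. Call a polynomially bounded function $G:[n]\to\R$ \emph{computable} if the translations $\xi\mapsto\xi+G(i)v$ are programmable with $S=1$.

When an object has further parameters, such as $|v|$, a number of terms or a Lipschitz constant, $P$ may be polynomial in these too. Each rule below turns polynomial bounds into polynomial bounds. We nest the rules only to a depth that depends on $r$, so the final bounds are polynomial.

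\subsubsection*{Computable functions}
We use four rules.
\begin{enumerate}[(R1)]
\item If $f$ is a real feature, then $f(i)/b_i$ is computable by a single shift. In particular, $1/b_i$ is computable. Constants are computable because $b_i$ is a feature.
\item A linear combination of polynomially many computable functions, with polynomial coefficients, is computable. We concatenate the programs, and their errors add.
\item If $G$ is within $1/M$ of a computable function $G_M$ for each $M$, with costs polynomial in $M$, then $G$ is computable.
\item If $G$ is computable, and $\phi:\R\to\R$ has polynomial size and Lipschitz constant on an interval containing the range of $G$, then $\phi(G)$ is computable.
\end{enumerate}
Only (R4) needs proof. Given $\chi>0$, approximate $\phi$ within $O(\chi)$ by a staircase $c_0+\sum_lc_l\sgn(\cdot-t_l)$. We can take $|c_l|\le\chi$ for $l\ge1$, with the $t_l$ equally spaced at an inverse polynomial distance $2\rho$. To add $\phi(G)v$ to the register, first add $c_0v$. Then, for each $l\ge1$ with $c_lv\ne0$, translate by $B(G-t_l)\,u(c_lv)$, execute push$(|c_lv|)$, and translate back.

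If $|G(i)-t_l|\ge\rho$, these three operations add $c_l\sgn(G(i)-t_l)\,v$ with error $O(|c_lv|\,|\xi|/(B\rho))$, apart from the noise and the errors of the translations. For each $i$, at most one $l$ has $|G(i)-t_l|<\rho$, and it contributes an error $O(\chi|v|)$. Choose $\chi$ inverse polynomially small, then $B$ polynomially large, and then the accuracy of the translations. This proves (R4).

\subsubsection*{The thresholds are computable}
Products of two computable functions are computable, since $4GG'=(G+G')^2-(G-G')^2$. Applying (R4) to $1/b_i\in[1,2D]$ shows that $b_i$ is computable. Hence every feature of polynomial size is computable.

Let $\ramp(t)=\min(1,\max(0,t))$. Let $G_1,G_2,\dots$ be polynomially many computable functions, and let the grid $t_l=t_0+l\chi$, $l\ge0$, cover their ranges. Then
\[
t_0+\chi\sum_l\ramp\Big(\sum_j\ramp\big((G_j-t_l)/\chi\big)\Big)
\]
is within $\chi$ of $\max_jG_j$. So the maximum is computable, and likewise the minimum.

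For a fixed $y$ of polynomial norm, $i\mapsto U_i(y)$ is a feature of polynomial size. The function $\beta\mapsto U_i(\beta v_j)$ has a polynomial Lipschitz constant on $[0,1]$. Its piecewise linear interpolant on a fine grid $(\beta_l)$, evaluated at $b_i$, is $\sum_l\phi_l(b_i)\,U_i(\beta_lv_j)$, where the $\phi_l$ are hat functions. So $U_i(b_iv_j)$ is computable. By \eqref{eq:T}, every threshold $T_j$ is computable.

\subsubsection*{Dimension one}
Let $S=2M^2$ and $J=J(i,\xi)$. For $j=1,\dots,m-1$, do the following. Translate by $-T_j(i)-S(v_j-v_1)$, execute push$(S(v_{j+1}-v_j)/2)$, translate back, and add $S(v_{j+1}-v_j)/2$. Make the translations accurate enough, and the noise small enough, that the total error is below $1/(2M)$.

We claim that, up to this error, the register holds $\xi+S(v_{\min(J,j)}-v_1)$ before round $j$. If $J>j$, the push acts at $\xi-T_j(i)\ge1/M$, and the round adds $S(v_{j+1}-v_j)$. If $J\le j$, the push acts at a point that is at most $\xi-T_j(i)\le-1/M$, and the round adds nothing. This proves the claim by induction. After the last round we add $Sv_1$. The register is then within $M+1\le S/M$ of $Sv_J$.

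\subsubsection*{Linear maps in dimension $r\ge2$}
Multiplying all instructions of a program by $S$ makes it act in the same way on registers scaled by $S$. So a composition of boundedly many programmable maps is programmable, provided that they have polynomial size and polynomial Lipschitz constants in $\xi$.

For a unit vector $e$ and $\lambda\ge1$, shift by $Be$, execute push$((\lambda-1)B)$, and shift by $-\lambda Be$. The result is
\[
\xi+(\lambda-1)B\big(u(\xi+Be)-e\big)=\xi+(\lambda-1)\xi^\perp+O(\lambda|\xi|^2/B),
\]
where $\xi^\perp$ is the component orthogonal to $e$. Noise is amplified by $O(\lambda)$. So the map that fixes $e$ and multiplies $e^\perp$ by $\lambda$ is programmable.

Composing these maps for $e_1,\dots,e_r$, with factors $\lambda_1,\dots,\lambda_r$, gives $\mathrm{diag}(1/\lambda_l)$ at scale $\prod_l\lambda_l$. Thus diagonal maps with entries in $[1/\poly,1]$ are programmable. By approximation, so is the projection onto a coordinate axis.

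\subsubsection*{Shears}
Let the $G_j$ be polynomially many computable functions. Let the $\phi_j:\R\to\R$ have polynomial size and Lipschitz constants, and let the $e'_j$ be unit vectors orthogonal to $e_l$. We claim that
\begin{equation}\label{eq:shear}
\xi\mapsto\xi+\sum_j\phi_j\big(\xi(l)-G_j(i)\big)\,e'_j
\end{equation}
is programmable.

Given $M$, we may cut each $\phi_j$ off outside an interval of polynomial length. The kernel
\[
\frac1{2\ln2}\Big(\frac1{\sqrt{t^2+\rho^2}}-\frac1{\sqrt{t^2+4\rho^2}}\Big)
\]
is nonnegative, has integral one, and has first absolute moment $\rho/\ln2$. Convolve $\phi_j$ with it and pass to a Riemann sum. This approximates $\phi_j(t)$, to any inverse polynomial accuracy, by a sum of polynomially many terms
\[
\frac{c'\rho'}{\sqrt{(t-t')^2+\rho'^2}},\qquad\rho'\in\{\rho,2\rho\},
\]
with $|c'|$, $|t'|$ and $1/\rho$ polynomial.

Now take a small $\chi$, and multiply all coordinates other than the $l$th by $\chi$. For each term of each $\phi_j$, translate by $-(G_j(i)+t')\,e_l+\sgn(c')\rho'e'_j$, execute push$(\chi|c'|)$, and translate back. Between these operations the register stays within $\chi\cdot\poly$ of $\xi(l)e_l$, where the polynomial does not depend on $\chi$. So, with $t=\xi(l)-G_j(i)$, each push adds
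\[
\chi\,\frac{c'\rho'}{\sqrt{(t-t')^2+\rho'^2}}\;e'_j+O(\chi|c'|)\,e_l+O(\chi^2\poly).
\]
Finally, multiply all coordinates other than the $l$th by $1/\chi$. The result is \eqref{eq:shear}, up to the approximation error and a further error $\chi\cdot\poly$. Choose $\chi$ inverse polynomially small, and then the accuracy of the subprograms and the noise level. This proves the claim.

\subsubsection*{The program in dimension $r\ge2$}
We compose four programmable maps, each with a polynomial Lipschitz constant.
\begin{enumerate}
\item Project onto the $r$th axis.
\item By a shear, add to the first coordinate
\[
v_1(1)+\sum_{j<m}\big(v_{j+1}(1)-v_j(1)\big)\ramp\big(M(\xi(r)-T_j(i))\big).
\]
\item Project onto the first axis.
\item By a shear, add to each coordinate $l\ge2$ a piecewise linear function of the first coordinate that takes the value $v_j(l)$ at $v_j(1)$ for every $j$.
\end{enumerate}
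The functions in step (4) have polynomial Lipschitz constants, because the numbers $v_j(1)$ are $1/\poly(Q)$ apart. Suppose that $|\xi(r)-T_j(i)|\ge1/M$ for all $j$, and let $J=J(i,\xi(r))$. Then the expression in step (2) equals $v_J(1)$, and the composition sends $\xi$ to $v_J$. A program for this composition, with accuracy parameter $M$, has the required property. \qed

\end{document}
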